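# A Convex System Level Hierarchy for Robust MPC That Is Lossless Against Affine Feedback under Time-Varying ℓ∞-Bounded Model Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust model predictive control (MPC) of linear systems with polytopic constraints, $\ell_\infty$-bounded disturbances, and time-varying model errors bounded in the induced $\ell_\infty$ norm. The convex inner approximation of Chen, Matni, Morari and Preciado is exact for horizon $T=1$ and conservative in general. We embed it in a hierarchy of convex quadratic programs with levels $L=1,\dots,T$, each of which guarantees robust constraint satisfaction.

For every horizon, level $T$ reproduces the first input and the nominal cost of every affine state feedback that is safe under these errors. Its size is exponential in $T$, but polynomial in the state and input dimensions for fixed $T$. Under the exponential time hypothesis, the degree of this polynomial is optimal up to a constant factor. Each fixed level has size polynomial in both the dimensions and the horizon, and matches every affine feedback that tolerates an explicit disturbance margin of order $1/L$. With standard terminal ingredients, a restriction of level $T$ that is still lossless is recursively feasible at a fixed horizon, and is input-to-state stable with respect to the lumped uncertainty.

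## 1 Introduction

Robust MPC repeatedly solves a finite time optimal control problem (OCP) whose constraints must hold for all values of the uncertainty. Scenario trees [1] treat this problem without loss by assigning an input to every sequence of extreme disturbances. For $\ell_\infty$ bounds in dimension $n$ they have $2^{nT}$ branches or more. Tractable methods therefore restrict the policy, most often to affine state feedback.

When the uncertainty is purely additive, the search over affine feedback is convex after a change of variables [2], which also underlies System Level Synthesis (SLS) [3]. Model error destroys this convexity. Building on [4], Chen, Matni, Morari and Preciado [5] lump all uncertainty into one signal and optimize a bound on it for each time step. Their main result [5, Theorem 2] is a quadratic program whose feasible points yield safe controllers, and [5, Lemma 2] shows that nothing is lost when $T=1$. Filter-based SLS [6, 7] refines the over-approximation, and [7] obtains recursive feasibility at a fixed horizon through an optimized terminal set. Semidefinite conditions for affine policies are given in [8]. All of these are sufficient conditions, which may fail even though a safe affine policy exists.

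In this work we remove that loss. The bound on the lumped uncertainty is allowed to depend on the history, and the system responses become multi-affine functions of normalized disturbances. Deciding nonnegativity of such functions is hard in general. Our main observation is that every constraint satisfied by an affine controller has a simple product certificate, which linear constraints can express.

Several ingredients come from earlier work. Sums of multi-affine functions of consecutive disturbances are the constant depth decision rules of [9], which treat uncertain right-hand sides described by vertex lists. Polynomial policies appear in [10], and product certificates go back to [11, 12]. Convexifying a design by letting predictions depend on the model error is an idea of [13]. Our offset term follows the filter of [6], and our averaging over windows resembles the shifting technique of [14]. To our knowledge, no earlier convex formulation of this problem is lossless against affine feedback while having size polynomial in the dimensions for every fixed horizon.

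The paper makes three contributions.

1. We give a hierarchy of safe convex programs whose first level contains the program of [5]. Its last level loses nothing against affine policies that are safe under time-varying errors, and the loss at intermediate levels is bounded explicitly (Theorem 2, Corollary 1).
2. For a lossless restriction of the last level, we obtain the closed-loop guarantees of [5] under the same terminal assumptions and without an adaptive horizon (Theorems 3 and 4).
3. We show that the gain over [5] can be an unbounded factor in the uncertainty, and that the hierarchy can be feasible when no affine policy is safe. We also prove a matching complexity bound under the exponential time hypothesis, and show that losslessness cannot extend to errors known to be constant (Section 7).

Section 2 states the problem, Section 3 develops the lifted responses, and Section 4 proves the main theorem. Sections 5 and 6 treat the closed loop, Section 7 compares methods, and Section 8 concludes.

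**Notation.** We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced norm, $\mathbb B=[-1,1]^n$, and $e_i$ for a unit coordinate vector. For integers $s,t$, the set $[s,t)$ consists of the integers $j$ with $\max(s,0)\le j<t$. The inequalities $f^\top x\le b$, $f\ne0$, that define a polytope are called its facets.

## 2 Problem Formulation

Consider the system

$$x_{t+1}=\hat Ax_t+\hat Bu_t+\eta_t,\qquad \eta_t=\Delta_{A,t}x_t+\Delta_{B,t}u_t+w_t, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and put $H=[\hat A\ \ \hat B]$. As in [5], $\eta_t$ is called the lumped uncertainty. An uncertainty sequence is *$\sigma$-admissible* if

$$\|\Delta_{A,t}\|\le\epsilon_A,\qquad \|\Delta_{B,t}\|\le\epsilon_B,\qquad \|w_t\|\le\sigma\qquad\text{for all }t.$$

Here $\epsilon_A,\epsilon_B\ge0$, and the true disturbance bound is $\sigma_w>0$. The compact polytopes $\mathcal X,\mathcal U,\mathcal X_T$ are neighborhoods of the origin and have $n_c$ facets in total.

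Fix $x_0$. A policy $u_t=\pi_t(x_0,\dots,x_t)$ is *affine* if every $\pi_t$ is affine. It is *$\sigma$-safe* if every $\sigma$-admissible sequence gives $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for $t<T$, and $x_T\in\mathcal X_T$. "Safe" means $\sigma_w$-safe. The *nominal trajectory* $(z_t,\nu_t)$ of $\pi$ is the one with $\eta\equiv0$.

**Problem 1 (Robust OCP).** Given $Q,Q_T\succeq0$ and $R\succ0$, minimize over safe policies the nominal cost

$$J(\pi)=\sum_{t<T}\phi(z_t,\nu_t)+z_T^\top Q_Tz_T,\qquad \phi(x,u)=x^\top Qx+u^\top Ru .$$

**Remark 1.** The problem in [5] has linear policies and constant $\Delta_A,\Delta_B$. The proof of [5, Theorem 2] bounds each step separately, so its controllers are safe in our sense. Our safety guarantees cover constant errors as a special case. Our losslessness statements concern time-varying errors, and Proposition 3 explains why. Our policies may be nonlinear, which is harmless in MPC because only the first input is applied.

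A *mode* is a tuple $\mu=(i,j,\alpha,\beta)$ with $1\le i\le n$, $1\le j\le m$ and $\alpha,\beta\in\{\pm1\}$. There are $4nm$ modes. Define

$$\ell_\mu(x,u)=\alpha\epsilon_Ae_i^\top x+\beta\epsilon_Be_j^\top u,\qquad \rho(x,u)=\epsilon_A\|x\|+\epsilon_B\|u\|=\max_\mu\ell_\mu(x,u).$$

**Lemma 1.** *For $\sigma\ge0$, the $\sigma$-admissible values of the lumped uncertainty at $(x,u)$ form the ball $(\sigma+\rho(x,u))\mathbb B$.*

*Proof.* They lie in this ball by the triangle inequality. Conversely, for any mode $\mu$ and any $v\in\mathbb B$, the choice

$$\Delta_A=\alpha\epsilon_Ave_i^\top,\qquad \Delta_B=\beta\epsilon_Bve_j^\top,\qquad w=\sigma v \tag{2}$$

is admissible and gives $\eta=(\sigma+\ell_\mu(x,u))v$. Take a maximizing mode. ∎

We recall the program of [5]. It selects numbers $\sigma_t$ and affine maps

$$x_t=z_t+\sum_{j<t}\Psi^x_{t,j}\tilde w_j,\qquad u_t=\nu_t+\sum_{j<t}\Psi^u_{t,j}\tilde w_j$$

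that start at $x_0$, satisfy $x_{t+1}=\hat Ax_t+\hat Bu_t+\sigma_t\tilde w_t$ identically, and meet the constraints for all $\tilde w_j\in\mathbb B$. It minimizes the cost of $(z,\nu)$ subject to these conditions and

$$\sigma_t\ge\sigma_w+\epsilon_A\Big(\|z_t\|+\sum_{j<t}\|\Psi^x_{t,j}\|\Big)+\epsilon_B\Big(\|\nu_t\|+\sum_{j<t}\|\Psi^u_{t,j}\|\Big). \tag{3}$$

In particular, $\sigma_t\ge\sigma_w+\rho(x_t,u_t)$ for all $\tilde w_j\in\mathbb B$.

## 3 Finite horizon lifted System Level Synthesis

With each time $j$ we associate a block of variables $\omega_j=(\omega_j^\mu)_\mu$, containing one vector $\omega_j^\mu\in\mathbb R^n$ per mode. Let $\langle\mu,v\rangle$ be the block with entry $v$ at mode $\mu$ and zeros elsewhere. Let $\Omega$ be the set of all such blocks with $v\in\mathbb B$.

For a finite set $I$ of times, $\mathcal P(I)$ is the space of real functions of $(\omega_j)_{j\in I}$ that are affine in each block separately. The cone $\mathcal K(I)\subset\mathcal P(I)$ consists of the functions that, after substituting $\omega_j=\langle\mu_j,v_j\rangle$ for any choice of modes, are nonnegative combinations of the $(2n)^{|I|}$ products

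$$\prod_{j\in I}\big(1\pm e_{i_j}^\top v_j\big). \tag{4}$$

In particular, $\mathcal K(\emptyset)=\mathbb R_{\ge0}$. For a window length $L\ge1$, define

$$\mathcal P_t^L=\sum_{s=0}^t\mathcal P([s-L,s)),\qquad \mathcal K_t^L=\sum_{s=0}^t\mathcal K([s-L,s)).$$

**Lemma 2.**

1. *Members of $\mathcal K(I)$ are nonnegative on $\Omega^I$, and $\mathcal K(I)\subset\mathcal K(I')$ when $I\subset I'$.*
2. *Fixing $\omega_j$ at a point of $\Omega$ maps $\mathcal K(I)$ into $\mathcal K(I\setminus\{j\})$.*
3. *Put $\tilde w_j=\sum_\mu\omega_j^\mu$. An affine function of $\tilde w_0,\dots,\tilde w_{t-1}$ that is nonnegative on $\mathbb B^t$ lies in $\mathcal K_t^1$.*

*Proof.* Each factor in (4) is nonnegative on $\mathbb B$, and a missing factor can be inserted using $1=\frac12(1+e_1^\top v_j)+\frac12(1-e_1^\top v_j)$. This gives the first two claims. For the third, write

$$b+\sum_{j,i} c_{ji}\tilde w_{j,i}=\Big(b-\sum_{j,i}|c_{ji}|\Big)+\sum_{j,i}|c_{ji}|\big(1+\operatorname{sign}(c_{ji})\tilde w_{j,i}\big).$$

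The first term is the minimum of the function on $\mathbb B^t$. ∎

The next lemma shows that the certificates (4) suffice for all functions generated by a linear feedback loop.

**Lemma 3.** *Let $0\le s\le t$. For $j\in[s,t)$, let $a_j$ be a scalar affine function of $y_s,\dots,y_{j-1}\in\mathbb R^n$, so that $a_s$ is constant. Define $y=y(v)$ recursively by $y_j=a_jv_j$. If $h$ is affine and $h(y(v))\ge0$ whenever all $v_j\in\mathbb B$, then $h(y(v))$ is a nonnegative combination of the products (4) with $I=[s,t)$.*

*Proof.* We use induction on $t$. For $t=s$, the function is a nonnegative constant. Otherwise write $h=h'+c^\top y_{t-1}$ with $h'$ affine in $y_s,\dots,y_{t-2}$. If $c=0$, apply the induction hypothesis to $h'$ and insert the missing factor. If $c\ne0$, then

$$h=\tfrac12\Big(1+\frac{c^\top v_{t-1}}{\|c\|_1}\Big)h^++\tfrac12\Big(1-\frac{c^\top v_{t-1}}{\|c\|_1}\Big)h^-,\qquad h^\pm=h'\pm\|c\|_1a_{t-1}. \tag{5}$$

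The functions $h^\pm$ are again affine in $y_s,\dots,y_{t-2}$. They are the values of $h$ at $v_{t-1}=\pm\operatorname{sign}(c)$, so they are nonnegative and the induction hypothesis applies to them. The two factors in parentheses are convex combinations of the functions $1\pm e_i^\top v_{t-1}$. ∎

Now fix an affine policy $\pi$ and a number $\sigma>0$. In closed loop, $(x_t,u_t)$ is an affine function of $\eta_0,\dots,\eta_{t-1}$. For an integer $s$, define the *lifted response* $\Phi^{(s)}_t=(x_t,u_t)$ by substituting recursively

$$\eta_j=0\quad(0\le j<s),\qquad \eta_j=\sum_\mu\big(\sigma+\ell_\mu(\Phi_j^{(s)})\big)\omega_j^\mu\quad(j\ge\max(s,0)). \tag{6}$$

At $t=T$ only the state component is present. Note that $\Phi^{(s)}=\Phi^{(0)}$ for $s\le0$, and that $\Phi_t^{(s)}$ is nominal if $t\le s$ or $\omega=0$.

**Theorem 1.** *The entries of $\Phi_t^{(s)}$ lie in $\mathcal P([s,t))$, and the following hold.*

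1. *For $\omega_j=\langle\mu_j,v_j\rangle\in\Omega$, the response $\Phi^{(s)}$ is the trajectory of $\pi$ under the $\sigma$-admissible sequence that is zero before time $s$ and is given by (2) from then on.*
2. *An affine function of $\Phi_t^{(s)}$ that is nonnegative on $\Omega^t$ lies in $\mathcal K([s,t))$.*
3. *For $0\le s<t$, the same holds for affine functions of $\Phi_t^{(s)}-\Phi_t^{(s+1)}$.*

*Proof.* In (6), each $\eta_j$ is a sum of products of $\omega_j^\mu$ with functions of earlier blocks. Multi-affinity follows by induction. Part 1 follows from (2). For part 2, fix the modes and apply Lemma 3 with $y_j=\eta_j$ and $a_j=\sigma+\ell_{\mu_j}(\Phi_j^{(s)})$.

For part 3, fix the modes and let $y_j$ be the difference of the two lumped uncertainties. Then $\Phi_j^{(s)}-\Phi_j^{(s+1)}$ is linear in $y_s,\dots,y_{j-1}$. Moreover,

$$y_s=(\sigma+\ell_{\mu_s}(z_s,\nu_s))v_s,\qquad y_j=\ell_{\mu_j}\big(\Phi_j^{(s)}-\Phi_j^{(s+1)}\big)v_j\quad(j>s).$$

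So Lemma 3 applies again. ∎

## 4 Robust MPC through a hierarchy of convex inner approximations

### 4.1 History-dependent bounds on the lumped uncertainty

Fix a level $L\in\{1,\dots,T\}$. The decision variables are:

- responses $\Phi_t=(\Phi_t^x,\Phi_t^u)$ for $t<T$, and $\Phi_T^x$, with entries in $\mathcal P_t^L$ at time $t$;
- $\mathbb R^n$-valued offsets $g_t$ with entries in $\mathcal P_t^L$;
- $\mathbb R^{n+m}$-valued functions $\xi_t$ with entries in $\mathcal P([t-L+1,t))$;
- real numbers $\sigma_t$.

The function $\xi_t$ is the part of $\Phi_t$ whose model error is tracked exactly. The remainder is covered by the constant $\sigma_t$, as in [5]. The program $\mathsf P_L(x_0)$ minimizes

$$\sum_{t<T}\phi(\Phi_t(0))+\Phi_T^x(0)^\top Q_T\Phi_T^x(0)$$

subject to $\Phi_0^x=x_0$ and, for $t<T$,

$$\Phi_{t+1}^x=H\Phi_t+g_t+\sum_\mu\big(\sigma_t+\ell_\mu(\xi_t)\big)\omega_t^\mu,\qquad g_t(0)=0, \tag{7a}$$

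$$\sigma_t-\sigma_w-\ell_\mu(\Phi_t-\xi_t)\pm e_i^\top g_t\in\mathcal K_t^L\quad\text{for all }\mu,i\text{ and both signs}, \tag{7b}$$

$$b-f^\top\Phi_t^x\in\mathcal K_t^L,\qquad b-f^\top\Phi_t^u\in\mathcal K_t^L,\qquad b-f^\top\Phi_T^x\in\mathcal K_T^L. \tag{7c}$$

In (7c), the pair $(f,b)$ ranges over the facets of $\mathcal X$, $\mathcal U$ and $\mathcal X_T$, respectively. The recursion (7a) is an identity of polynomials in $\omega$, and is therefore linear in their coefficients.

### 4.2 Safety and conservatism of the hierarchy

For an affine policy $\pi$ and a bound $\sigma$, we define two quantities over $\sigma$-admissible sequences.

- The *tube radius* $D(\pi)$ is the largest value of $\|x_t-z_t\|$ for $t\le T$.
- The *tail* $\tau_L(\pi)$ is the largest value of $\|x_{s+L+1}-x'_{s+L+1}\|$, over $0\le s\le T-L-1$ and pairs of closed-loop trajectories whose uncertainty sequences differ only at time $s$. We set $\tau_T(\pi)=0$.

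**Theorem 2.** *Let $N=8n^2m$. Then $\mathsf P_L(x_0)$ is a convex quadratic program with $O(T^2(n_c+N)N^L)$ variables and linear constraints, and the following hold.*

1. *Every feasible point yields a safe policy with first input $\Phi_0^u$, whose nominal cost equals the objective value.*
2. *Every feasible point of the program of [5] gives a feasible point of $\mathsf P_1(x_0)$ with the same nominal trajectory. For $L<T$, every feasible point of $\mathsf P_L(x_0)$ is feasible for $\mathsf P_{L+1}(x_0)$.*
3. *Let $\pi$ be a $\sigma$-safe affine policy with*

$$\sigma\ \ge\ \sigma_w+\min\Big\{\tau_L(\pi),\ \frac{D(\pi)}{L+1}\Big\}. \tag{8}$$

*Then $\mathsf P_L(x_0)$ has a feasible point with the same nominal trajectory as $\pi$, and hence the same first input and cost.*

*Proof.* For $|I|\le L$, the space $\mathcal P(I)$ has dimension at most $(1+4n^2m)^L\le N^L$. Membership in $\mathcal K(I)$ requires at most $(4nm\cdot2n)^L=N^L$ nonnegative multipliers and at most $(4nm(n+1))^L\le N^L$ linear equations. The program has $O(T(n_c+N))$ memberships in cones $\mathcal K_t^L$, each with at most $T+1$ summands. This gives the size bound.

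*Part 1.* We construct $\omega_0,\omega_1,\ldots\in\Omega$ causally so that $x_t=\Phi_t^x(\omega)$. Suppose that $\omega_0,\dots,\omega_{t-1}$ are known, and evaluate all functions at these blocks. Apply $u_t=\Phi_t^u$. By (7b) and Lemma 2,

$$\sigma_t\ge\sigma_w+\rho(\Phi_t-\xi_t)+\|g_t\|.$$

Choose a mode $\mu$ with $\ell_\mu(\xi_t)=\rho(\xi_t)$. Since $\rho$ is a seminorm,

$$r:=\sigma_t+\ell_\mu(\xi_t)\ \ge\ \sigma_w+\rho(x_t,u_t)+\|g_t\|\ \ge\ \|\eta_t-g_t\|,$$

and $r>0$. Once $x_{t+1}$ is measured, $\eta_t$ is known, and we set $\omega_t=\langle\mu,(\eta_t-g_t)/r\rangle\in\Omega$. Then (7a) gives $x_{t+1}=\Phi_{t+1}^x(\omega)$. Safety follows from (7c). If $\eta\equiv0$, then $g_t(0)=0$ gives $\omega\equiv0$ by induction, so the objective is the nominal cost.

*Part 2.* Substitute $\tilde w_j=\sum_\mu\omega_j^\mu$ in the maps of [5], keep the numbers $\sigma_t$, and put $\xi_t=0$ and $g_t=0$. Then (7a) holds. Constraints (7b) and (7c) follow from (3), the constraints of [5] and Lemma 2(3). Monotonicity in $L$ follows from Lemma 2(1).

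*Part 3.* Let $\Phi^{(s)}$ be the lifted responses of $\pi$ for the bound $\sigma$. Since $\pi$ is $\sigma$-safe, Theorem 1 shows that $\Phi_t^{(s)}$ satisfies the time-$t$ constraints in (7c) whenever $s\ge t-L$. So does any convex combination of these responses. In both constructions below, $\Phi_t$ is such a combination, $\Phi_t(0)$ is nominal, and $g_t(0)=0$. It remains to check the recursion in (7a) and the constraint (7b).

**Case 1: $\sigma\ge\sigma_w+\tau_L(\pi)$.** Set

$$\Phi_t=\Phi_t^{(t-L)},\qquad \xi_t=\Phi_t^{(t-L+1)},\qquad d_t=\Phi_t-\xi_t,\qquad g_t=-Hd_t,\qquad \sigma_t=\sigma .$$

The right side of (7a) is $H\xi_t+\sum_\mu(\sigma+\ell_\mu(\xi_t))\omega_t^\mu$. By (6), this is the state component of $\Phi_{t+1}^{(t+1-L)}$, as required.

For $t<L$ we have $d_t=0$, and (7b) reads $\sigma-\sigma_w\ge0$. For $t\ge L$, evaluate at any point of $\Omega^t$. By Theorem 1(1), $\Phi_t$ and $\xi_t$ arise from uncertainty sequences that differ only at time $t-L$. Extend both by the same uncertainty at time $t$. The next states then differ by $Hd_t+[\Delta_{A,t}\ \ \Delta_{B,t}]d_t$. By Lemma 1, this difference ranges over $-g_t+\rho(d_t)\mathbb B$. Hence

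$$\|g_t\|+\rho(d_t)\le\tau_L(\pi)\le\sigma-\sigma_w .$$

The expression in (7b) is therefore a nonnegative affine function of $d_t$, and Theorem 1(3) applies.

**Case 2: $\sigma\ge\sigma_w+D(\pi)/(L+1)$.** Write $\zeta_t=\Phi_t^{(t-L)}$ and set

$$\Phi_t=\frac1{L+1}\sum_{s=t-L}^t\Phi_t^{(s)},\qquad \xi_t=\Phi_t-\frac{\zeta_t}{L+1},\qquad g_t=\frac{z_{t+1}-H\zeta_t}{L+1},\qquad \sigma_t=\frac{L\sigma}{L+1}.$$

The entries of $\xi_t$ lie in $\mathcal P([t-L+1,t))$. The state component of $\Phi_{t+1}^{(t+1)}$ is $z_{t+1}$, and the other $L$ terms of $\Phi^x_{t+1}$ follow (6). Therefore

$$\Phi_{t+1}^x=\frac{z_{t+1}}{L+1}+H\xi_t+\sum_\mu\big(\sigma_t+\ell_\mu(\xi_t)\big)\omega_t^\mu,$$

which is (7a).

At any point of $\Omega^t$, the pair $\zeta_t$ lies on a $\sigma$-admissible trajectory of $\pi$. Its possible successors fill the ball $H\zeta_t+(\sigma+\rho(\zeta_t))\mathbb B$, and all of them are within $D(\pi)$ of $z_{t+1}$. Thus

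$$\|z_{t+1}-H\zeta_t\|+\sigma+\rho(\zeta_t)\le D(\pi).$$

After multiplication by $L+1$, the expression in (7b) becomes

$$L\sigma-(L+1)\sigma_w-\ell_\mu(\zeta_t)\pm e_i^\top(z_{t+1}-H\zeta_t)\ \ge\ (L+1)(\sigma-\sigma_w)-D(\pi)\ \ge\ 0 .$$

It is an affine function of $\zeta_t$, so Theorem 1(2) applies. ∎

Let $\mathsf P^*(x_0)$ denote $\mathsf P_T(x_0)$ with the restrictions $\xi_t=\Phi_t$, $g_t=0$ and $\sigma_t=\sigma_w$. In this program (7b) holds trivially, and the cone at time $t$ is $\mathcal K([0,t))$.

**Corollary 1.**

1. *For every horizon $T$, the programs $\mathsf P^*(x_0)$ and $\mathsf P_T(x_0)$ are lossless: every safe affine policy is matched, in first input and cost, by a feasible point.*
2. *Let $\bar D$ be the larger of the $\ell_\infty$ diameters of $\mathcal X$ and $\mathcal X_T$, and let $\theta>0$. At level $L=\min\{T,\lceil\bar D/(\theta\sigma_w)\rceil\}$, every $(1+\theta)\sigma_w$-safe affine policy is matched.*

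*Proof.* For part 1, Case 1 above with $L=T$ and $\sigma=\sigma_w$ produces a point of $\mathsf P^*(x_0)$. Part 2 follows from (8), since $D(\pi)\le\bar D$ and $\tau_T(\pi)=0$. ∎

Part 1 extends [5, Lemma 2] from $T=1$ to all horizons. In part 2, the model error bounds are not inflated. For fixed $\theta$ and $\bar D/\sigma_w$, the size is polynomial in $n$, $m$, $n_c$ and $T$, whatever $\hat A$ and $\hat B$ are.

**Remark 2.** The margin (8) can decay geometrically. Suppose that $\pi$ is a static gain $K$ plus a feedforward input. Suppose also that every product of $j$ admissible matrices $\hat A+\Delta_A+(\hat B+\Delta_B)K$ has norm at most $C\lambda^j$, with $\lambda<1$. Changing the uncertainty at one time moves the next state by at most $2\bar r$, where $\bar r=\sigma+\max_{\mathcal X\times\mathcal U}\rho$. Hence $\tau_L(\pi)\le2\bar rC\lambda^L$.

## 5 Recursive feasibility

In this section and the next, the controller solves $\mathsf P^*(x(k))$ with a fixed horizon at each time $k$, and applies $u(k)=\Phi_0^u$ from a minimizer. A minimizer exists whenever the program is feasible, because a convex quadratic that is bounded below on a polyhedron attains its minimum. We use the terminal condition of [5].

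**Assumption 1.** There is a gain $K$ such that $\mathcal X_T\subset\mathcal X$, $K\mathcal X_T\subset\mathcal U$, and $\mathcal X_T$ is robustly invariant for (1) under $u=Kx$. We write $A_K=\hat A+\hat BK$.

**Theorem 3.** *Under Assumption 1, if $\mathsf P^*(x(k))$ is feasible, then $\mathsf P^*(x(k+1))$ is feasible with the same horizon.*

*Proof.* Let $\Phi$ be the solution at time $k$. Choose $\mu$ with $\ell_\mu(\Phi_0)=\rho(\Phi_0)$, and set

$$v^*=\frac{\eta(k)}{\sigma_w+\rho(\Phi_0)},\qquad \omega^*=\langle\mu,v^*\rangle\in\Omega .$$

Then $x(k+1)=\Phi_1^x(\omega^*)$. Shifting block indices down by one, define

$$\bar\Phi_t=\Phi_{t+1}(\omega^*,\cdot)\quad(t\le T-2),\qquad \bar\Phi_{T-1}^x=\Phi_T^x(\omega^*,\cdot),\qquad \bar\Phi_{T-1}^u=K\bar\Phi_{T-1}^x,$$

and define $\bar\Phi_T^x$ by (7a). By Lemma 2(2), the constraints (7c) hold for $t\le T-2$. By the same lemma, the slack of $\bar\Phi_{T-1}^x$ in each facet of $\mathcal X_T$ lies in $\mathcal K([0,T-1))$.

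By Farkas' lemma, an affine function $h$ that is nonnegative on $\mathcal X_T$ is a nonnegative combination of the facet slacks and the constant $1$. Hence

$$h(\bar\Phi_{T-1}^x)\in\mathcal K([0,T-1)). \tag{9}$$

With Assumption 1, this gives the state and input constraints at time $T-1$.

Finally, fix a facet $(f,b)$ of $\mathcal X_T$ and substitute $\omega_{T-1}=\langle\mu',v\rangle$. Identity (5) with $c=-f$ decomposes $b-f^\top\bar\Phi_T^x$ in terms of $h^\pm(\bar\Phi_{T-1}^x)$, where

$$h^\pm(x)=b-f^\top A_Kx\pm\|f\|_1\big(\sigma_w+\ell_{\mu'}(x,Kx)\big).$$

By (2) and robust invariance, both functions are nonnegative on $\mathcal X_T$. So (9) gives the terminal constraint. ∎

We do not claim recursive feasibility for $L<T$. At those levels, one can follow the policy of Theorem 2 for $T$ steps and then apply $u=Kx$.

## 6 Input-to-state stability

We use the cost assumptions of [5] and its notion of input-to-state stability (ISS), in which the input is the lumped uncertainty.

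**Assumption 2.** We have $Q,R,Q_T\succ0$, and $\phi(x,Kx)+(A_Kx)^\top Q_TA_Kx\le x^\top Q_Tx$ for all $x\in\mathcal X_T$.

**Theorem 4.** *Under Assumptions 1 and 2, there are constants $C_1,C_2>0$ and $\lambda\in(0,1)$ such that, whenever $\mathsf P^*(x(0))$ is feasible,*

$$\|x(k)\|^2\le C_1\lambda^k\|x(0)\|^2+C_2\max_{j<k}\|\eta(j)\|\qquad(k\ge1).$$

*Proof.* See Appendix A.1. ∎

Since $\eta$ depends on the state, this estimate does not by itself give convergence when $w\equiv0$ and the model error persists. The same is true of the ISS result in [5].

## 7 Comparison to existing methods

### 7.1 Conservatism evaluation

Consider any method that returns an affine policy certified against errors varying from step to step, as in [5–8]. For the same horizon, constraints and terminal set, Corollary 1 shows that its feasible region lies in that of $\mathsf P^*$, and that the nominal cost of its policy is no smaller. Tube methods that interpolate vertex inputs [15] are nonlinear and are not covered by this comparison.

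The gain over [5] is unbounded.

**Proposition 1.** *For every power of two $p\ge16$, there is an instance with $T=p+3$ and $n=O(p^2)$ for which $\mathsf P^*(x_0)$ is feasible, while the program of [5] is infeasible even after all uncertainty bounds are multiplied by $2p^{-1/4}$.*

*Proof.* See Appendix A.3. ∎

The improvement over all affine methods can also be strict.

**Proposition 2.** *There is an instance with $n=4$, $m=1$ and $T=3$ for which $\mathsf P_2(x_0)$ and $\mathsf P^*(x_0)$ are feasible, but no affine policy is safe.*

*Proof.* Superscripts denote coordinates. Take $\epsilon_A=\epsilon_B=0$, $\sigma_w=1$, $x_0=0$ and

$$x_{t+1}=(0,\ 5x_t^1,\ x_t^2,\ u_t)+w_t .$$

Let $\mathcal X=[-10,10]^4$ and $\mathcal U=[-5,5]$. Define $\mathcal X_T$ by $|x^1|\le1$ and $9+\alpha x^2+\beta x^3+\alpha\beta x^4\ge0$ for $\alpha,\beta\in\{\pm1\}$.

Write $a=w_0^1$ and $b=w_1^1$, and choose $u_0=u_1=0$ and $u_2=5ab$. The last four terminal slacks equal

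$$5(1+\alpha b)(1+\beta a)+(1+\alpha w_2^2)+(1+\beta w_1^2)+(1+\beta w_2^3)+(1+\alpha\beta w_2^4).$$

The slacks of $u_2$ are

$$5(1\pm ab)=\tfrac52\big[(1+a)(1\pm b)+(1-a)(1\mp b)\big].$$

All other slacks are affine and nonnegative. Substituting $w_t=\sum_\mu\omega_t^\mu$ gives feasible points of both programs, with $\sigma_t=1$ and $g_t=0$.

Now consider any safe policy. Take $a,b\in\{\pm1\}$ and set all other disturbances to zero. The facet with $\alpha=-b$ and $\beta=-a$ requires $ab\,u_2\ge1$. If the policy is affine, then $u_2$ is affine in $(a,b)$, so $ab\,u_2$ averages to zero over the four sign patterns. This is a contradiction. ∎

### 7.2 Computational complexity

When $m$ and $n_c$ are polynomial in $n\ge2$, the program $\mathsf P^*$ has size $n^{O(T)}$, compared with at least $2^{nT}$ for a scenario tree. We show that the order of this exponent cannot be improved. We use the exponential time hypothesis (ETH) in the following equivalent form [16]: there is $c_0>0$ such that no deterministic algorithm decides 3-SAT with $S$ clauses in time $O(2^{c_0S})$.

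**Theorem 5.** *Under ETH, there is $c>0$ with the following property. For every sufficiently large fixed $T$, no deterministic algorithm with running time $O(n^{cT})$ distinguishes*

- *instances that have a $2\sigma_w$-safe affine policy, from*
- *instances that have no safe policy at all.*

*This holds even with $m=1$, box constraints and $\bar D/\sigma_w=O(T^{18})$.*

*Proof.* See Appendix A.4. ∎

Any safe and lossless method makes this distinction. Taking $\theta=1$, the theorem also shows that, under ETH, any scheme with the guarantee of Corollary 1(2) needs an exponent that grows at least as a power of $\bar D/\sigma_w$.

### 7.3 Constant model errors

If the error is known to be constant, the first input can be used to probe it. The set of safe first inputs is then not convex, and no fixed margin repairs this.

**Proposition 3.** *For every $\kappa\ge1$, there is a scalar instance with $T=2$ and constant model error with the following properties. Each of $u_0=1$ and $u_0=-1$ starts a linear policy that is safe even when all uncertainty bounds are multiplied by $\kappa$. No policy with $u_0=0$ is safe for the original bounds.*

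*Proof.* Let $\epsilon=1/(10\kappa^2)$. Take $x_{t+1}=x_t+(1+\Delta)u_t+w_t$ with $x_0=1$, $|\Delta|\le\epsilon$ and $\sigma_w=\epsilon^2$. Let $\mathcal X=\mathcal U=[-5,5]$ and $\mathcal X_T=[-\epsilon/2,\epsilon/2]$.

For $u_0=\alpha\in\{\pm1\}$, we have $\eta_0=x_1-(1+\alpha)x_0=\alpha\Delta+w_0$. The linear law $u_1=-x_1+(1+\alpha)\eta_0$ gives

$$x_2=(1+\alpha)w_0+\alpha\Delta\eta_0+w_1 .$$

Under the inflated bounds, $|x_1|,|u_1|\le3$ and $|x_2|\le5\kappa^2\epsilon^2=\epsilon/2$.

If $u_0=0$ and $w\equiv0$, then $x_1=1$ for every $\Delta$. For any $u_1$, the worst case of $|x_2|$ is then $|1+u_1|+\epsilon|u_1|\ge\epsilon$. ∎

Thus, for constant errors, no convex program in which $u_0$ is an affine function of the variables can be both safe and lossless.

## 8 Conclusion

We extended the inner approximation of [5] to a hierarchy of quadratic programs. Under time-varying $\ell_\infty$-bounded model errors, its last level is lossless against affine feedback and has an exponent of optimal order under ETH. Its fixed levels have polynomial size and an explicit margin. These results are theoretical: the programs grow quickly with the level, and we report no numerical experiments. Exploiting their sparsity, and obtaining receding horizon guarantees for $L<T$, remain open.

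## A Appendix

### A.1 Proof of Theorem 4

Let $V(x)$ be the optimal value of $\mathsf P^*(x)$, and let $\bar V$ be the maximum of the cost over $(\mathcal X\times\mathcal U)^T\times\mathcal X_T$. On $\mathcal X_T$, the law $u=Kx$ is safe, so Corollary 1 and Assumption 2 give $V(x)\le x^\top Q_Tx$. The set $\mathcal X_T$ is a neighborhood of the origin, and $V\le\bar V$ on the feasible region. Hence there are constants $c_2>c_1>0$ such that, on that region,

$$c_1\|x\|^2\le x^\top Qx\le V(x)\le c_2\|x\|^2 .$$

Let $\Phi$, $\mu$ and $v^*$ be as in the proof of Theorem 3. For $v\in\mathbb B$, define

$$\psi(v)=\sum_{t=1}^{T-1}\phi(\Phi_t)+(\Phi_T^x)^\top Q_T\Phi_T^x,\quad\text{evaluated at }\omega=(\langle\mu,v\rangle,0,\dots,0).$$

The responses are affine in $v$ and satisfy the constraints. So $\psi$ is convex with $0\le\psi\le\bar V$ on $\mathbb B$, which implies $\psi(v)\le\psi(0)+\bar V\|v\|$. Also, $\psi(0)=V(x(k))-\phi(x(k),u(k))$.

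By Assumption 2, the candidate $\bar\Phi$ has cost at most $\psi(v^*)$. Since $\|v^*\|\le\|\eta(k)\|/\sigma_w$,

$$V(x(k+1))\le\Big(1-\frac{c_1}{c_2}\Big)V(x(k))+\frac{\bar V}{\sigma_w}\|\eta(k)\| .$$

Iterating proves the claim with $\lambda=1-c_1/c_2$, $C_1=c_2/c_1$ and $C_2=c_2\bar V/(c_1^2\sigma_w)$. ∎

### A.2 An auxiliary system

Let $p\ge3$, and let $E_1,\dots,E_p\in\mathbb R^{q\times d}$ have rows of $\ell_1$ norm one. Put

$$M=\max_{\|y\|\le1}\sum_{a=1}^p\|E_ay\|,\qquad G=200p^3,\qquad T=p+3\le2p .$$

The state consists of a scalar $\chi$, vectors $y^0,\dots,y^p\in\mathbb R^d$, a vector $o\in\mathbb R^q$, and scalars $h^1,\dots,h^p$. The matrix $\hat A$ performs the simultaneous updates

$$\chi\leftarrow0,\qquad y^0\leftarrow0,\qquad y^1\leftarrow Gy^0,\qquad o\leftarrow G\sum_{a=1}^pE_ay^a,\qquad h^1\leftarrow0,$$

$$y^a\leftarrow y^{a-1},\qquad h^a\leftarrow h^{a-1}\qquad(2\le a\le p).$$

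Take $m=1$, $\hat B=0$ and $\epsilon_B=0$, so that the input has no effect. The initial state has $\chi=1$ and all other entries zero. The constraints are $\mathcal X=\mathbb B$, $\mathcal U=[-1,1]$ and $\mathcal X_T=\mathbb B\cap\{|h^p|\le\bar h\}$, where $\bar h>0$ is chosen later. Along a trajectory, write $r_t=\sigma+\epsilon_A\|x_t\|$.

**Lemma 4.** *Let $\epsilon_A=\epsilon\in(0,G^{-3}]$ and $0<\sigma\le\epsilon^2$. Along any $\sigma$-admissible trajectory, $\|x_t\|\le1$ for $t\le T$. If $y$ is the $y^0$ block of $\eta_0/r_0$, then*

$$\Big|\frac{r_{a+2}}{(G\epsilon)^2}-\|E_ay\|\Big|\le\frac1{4p^2}\qquad(1\le a\le p). \tag{10}$$

*The worst-case value $W$ of $|h_T^p|$ satisfies $|W/(G\epsilon)^2-M|\le1/(4p)$.*

*Proof.* Let $\|x\|\le1$ and $j\ge0$. All blocks of $\hat A^{j+1}x$ other than $o$ have norm at most $G$. The $o$ block is

$$G^2E_jy^0+G\sum_{a>j}E_ay^{a-j},$$

where the first term is present only for $1\le j\le p$. Hence all powers of $\hat A$ have norm at most $2G^2$, and

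$$\big|\,\|\hat A^{a+1}x\|-G^2\|E_ay^0\|\,\big|\le pG\qquad(1\le a\le p). \tag{11}$$

Since $\hat Ax_0=0$, we have $x_t=\sum_{j<t}\hat A^{t-1-j}\eta_j$ for $t\ge1$. Also $r_0=\sigma+\epsilon\le2\epsilon$. With $r^*=\max_{1\le t<T}r_t$, it follows that

$$\|x_t\|\le2G^2(2\epsilon+Tr^*)\quad(1\le t\le T),\qquad r^*\le\epsilon^2+2G^2\epsilon(2\epsilon+Tr^*).$$

Because $2G^2\epsilon T\le1/2$, we obtain $r^*\le10G^2\epsilon^2$ and then $\|x_t\|\le4/G+40p/G^2\le1$.

Write $\eta_0=(\epsilon+\sigma)v$ with $\|v\|\le1$. Then

$$\|x_{a+2}-\epsilon\hat A^{a+1}v\|\le2G^2\epsilon^2(1+10TG^2).$$

Together with (11), this bounds the left side of (10) by

$$G^{-2}+p/G+2\epsilon+20TG^2\epsilon\le42p/G<1/(4p^2).$$

Finally, $h_T^p$ is the sum over $a$ of the $h^a$ entry of $\eta_{a+2}$. So $|h_T^p|\le\sum_ar_{a+2}$, and by Lemma 1 equality is attainable for every $y$ with $\|y\|\le1$. Summing (10) gives the bound on $W$. ∎

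### A.3 Proof of Proposition 1

Let $E_a$ be the $a$-th row of a Hadamard matrix of order $p$, divided by $p$. Then $n=O(p^2)$. Orthogonality and the Cauchy–Schwarz inequality give $\sum_a|E_ay|\le\|y\|_2$, so $M\le\sqrt p$. Take

$$\epsilon_A=\epsilon=G^{-3},\qquad \sigma_w=\epsilon^2/p,\qquad \bar h=2\sqrt p\,(G\epsilon)^2 .$$

By Lemma 4 the zero input is safe, so $\mathsf P^*(x_0)$ is feasible.

Now multiply the bounds by $\theta=2p^{-1/4}\in[1/p,1]$. Lemma 4 still applies, since $\theta\sigma_w\le(\theta\epsilon)^2$. Suppose that the program of [5] is feasible. By (3) and induction, every admissible trajectory arises from some $\tilde w\in\mathbb B^T$, so $\sigma_t\ge r_t$ along each of them. Choosing $y=\operatorname{sign}(E_a^\top)$ separately for each $a$ in (10) gives

$$\sum_{a=1}^p\sigma_{a+2}\ \ge\ \theta^2(G\epsilon)^2\Big(p-\frac1{4p}\Big)\ >\ \bar h .$$

On the other hand, the predicted $h_T^p$ is the sum of the $h^a$ entries of $\sigma_{a+2}\tilde w_{a+2}$. The terminal constraint therefore forces $\sum_a\sigma_{a+2}\le\bar h$, a contradiction. ∎

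### A.4 Proof of Theorem 5

We group the clauses, as is standard in parameterized lower bounds (compare [17]). Let $p=T-3$. Split a 3-SAT formula with $S$ clauses into $p$ groups of at most $\lceil S/p\rceil$ clauses. The variables of each group have at most $q=2^{3\lceil S/p\rceil}$ assignments. We may assume that every group is satisfiable, since this can be checked by enumeration.

**Step 1: the matrices.** For each pair $\{a,b\}$ of groups, reserve a block of $q$ columns. Fix an injection from the assignments of their shared variables into the rows of a Hadamard matrix of order $q$.

The matrix $E_a$ has one row for each satisfying assignment of group $a$, with rows repeated to make $q$ in total. In each block $\{a,b\}$, this row holds the Hadamard row of the restricted assignment, divided by $q(p-1)$. It is zero in all other blocks, so its $\ell_1$ norm is one.

**Step 2: the gap.** By duality, $M$ is the largest $\ell_1$ norm of a signed sum of one row from each $E_a$. Each of the $\binom p2$ blocks contributes at most $2/(p-1)$ to this norm. If the two assignments disagree on a shared variable, their Hadamard rows are orthogonal, and the block contributes exactly $1/(p-1)$. Pairwise consistent assignments combine into a satisfying assignment of the whole formula. Therefore $M=p$ if the formula is satisfiable, and $M\le p-1/(p-1)$ otherwise.

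**Step 3: the instance.** Take

$$\epsilon_A=\epsilon=G^{-3},\qquad \sigma_w=\epsilon^2/2,\qquad \bar h=(G\epsilon)^2\Big(p-\frac1{2p}\Big).$$

If the formula is unsatisfiable, Lemma 4 with $\sigma=2\sigma_w$ gives $W<\bar h$, so the zero input is $2\sigma_w$-safe. If it is satisfiable, Lemma 4 with $\sigma=\sigma_w$ gives $W>\bar h$, so no policy is safe. Moreover, $\bar D/\sigma_w=4G^6=O(T^{18})$.

The dimension is $n=O(p^3q)$. For fixed $p$, the instance is built in time $2^{O(S/p)}$ times a polynomial in $S$. Since $T\le2p$, an algorithm with running time $O(n^{cT})$ would then decide the formula in additional time $O(2^{6cS})$. For $c=c_0/7$ and all sufficiently large $p$, this contradicts ETH. ∎
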